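# The Quadratic Width Threshold of Gaussian Rainbow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian rainbow network the neurons of each layer are independent Gaussian vectors, whose covariance may depend on the task and on the earlier layers. We determine the smallest test error that such networks can reach, over all covariances and all fixed depths, in input dimension $d$ and at width $d^\kappa$. For a deep target of width proportional to $d$ with a Gaussian readout, it is the error of the best affine function for $\kappa<1$, the error of the best quadratic polynomial for $1<\kappa<2$, and zero for $\kappa>2$. The lower bounds assume a smooth activation, polynomially bounded weights and pre-activations of order one. They hold even if the covariances are designed with full knowledge of the target. Thus second-order weight statistics suffice to reproduce a deep network, at the price of squaring its width.

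## 1 Introduction

A trained network can be described through its individual neurons, or through the statistics of its weights. The second description is much easier to analyse, so it is important to know how much it loses.

Networks with unstructured random weights [1] are well understood. At proportional widths they behave like noisy linear models [2, 3], and so miss what training achieves. Guth, Ménard, Rochette and Mallat [4] proposed *rainbow networks* as a model of trained weights. The neurons of a layer are sampled independently from a learned law, aligned with the previous layers. In the Gaussian version, everything learned is stored in one covariance per layer. They found that Gaussian resampling preserves accuracy for some architectures at large width, although it appears too restrictive in general.

Schröder, Dmitriev, Cui and Loureiro [5] computed the asymptotic ridge regression error of Gaussian rainbow features with bounded covariances and proportional widths. Their formulae again describe an effectively linear model, and they ask where the boundaries of the Gaussian rainbow framework lie. Spiked covariances do produce nonlinear features [6]. One might therefore hope that well-chosen covariances, stacked over several layers, reproduce a general network at comparable width.

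We show that they cannot, and we find the width at which they can. The **main contributions** are:

- Below width $d^{2-\epsilon}$, no Gaussian rainbow network of fixed depth beats quadratic polynomials on a Lipschitz feature model with a Gaussian readout. The covariances may have any spectrum of polynomial size and may depend on the target, the data and all earlier weights.
- If the hidden layers know the target's features but not its readout, they do not even beat affine functions in this range.
- Both bounds are attained, and the exponent $2$ is sharp. At width $O(d^2)$, Gaussian rainbow networks reproduce the features of every deep structured model of [5].

### Related works

**Random features –** Polynomial approximation barriers and other lower bounds for random features are proved in [7, 8]. They rely on features that are not adapted to the target. The closest result with an adapted covariance is [9]. It treats one hidden layer and a quadratic target, and shows that the right covariance makes the error vanish as the ratio of width to dimension grows.

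**Deep structured features –** Learning curves for given covariances are derived in [10] for linear networks and in [5] for nonlinear ones. Convergence of rainbow networks to their infinite-width limit is proved in [4]. These works do not bound the error of a deep nonlinear network uniformly over its covariances.

## 2 Setting

The input is $x\sim\mathcal N(0,I_d)$, and all objects are indexed by $d\to\infty$. The test error of a predictor $F$ is
$$\mathcal E_{\rm gen}(F)=\mathbb E\,(f_*(x)-F(x))^2,$$
with the expectation over all randomness. Independent label noise would add the same constant to every error.

**Assumption 2.1 (Target).** We have $f_*(x)=\theta_*^\top\varphi_*(x)/\sqrt k$, with $k\asymp d$ and $\theta_*\sim\mathcal N(0,I_k)$. The map $\varphi_*:\mathbb R^d\to\mathbb R^k$ is deterministic and $O(1)$-Lipschitz, and $\|\varphi_*(0)\|\lesssim\sqrt d$.

**Definition 2.2 (Deep structured target, [5]).** The target is *deep structured* if
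$$\varphi_*(x)=\psi_{L_*}(V_{L_*}\cdots\psi_1(V_1x)),$$
with fixed depth $L_*$, fixed Lipschitz activations $\psi_\ell$, widths $O(d)$ and $\|V_\ell\|\lesssim1$.

Let $f_j$ be the component of $f_*$ of Hermite degree $j$ in $x$. Then
$$\mathcal E_j:=\mathbb E f_{>j}^2$$
is the error of the best polynomial of degree $j$.

**Definition 2.3 (Gaussian rainbow network).** Let $\mathcal F_0\subset\dots\subset\mathcal F_L$ be a filtration independent of $x$, with $\theta_*$ measurable with respect to $\mathcal F_0$. Set
$$x^0=x,\qquad h^\ell=W_\ell x^{\ell-1}+b_\ell\in\mathbb R^{p_\ell},\qquad x^\ell=\sigma(h^\ell),\qquad F=\theta^\top x^L+\theta_0 .$$
Here $(W_\ell,b_\ell)$ is $\mathcal F_\ell$-measurable and $(\theta,\theta_0)$ is $\mathcal F_L$-measurable. Given $\mathcal F_{\ell-1}$, the rows of $W_\ell$ are i.i.d. $\mathcal N(0,C_\ell)$. The network is *task-blind* if $(W_\ell,b_\ell)_{\ell\le L}$ is independent of $\theta_*$.

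The field $\mathcal F_0$ may contain a training set or a trained network. Task-blind layers may still depend on $\varphi_*$.

**Assumption 2.4 (Regularity).** The depth $L$ is fixed, and:

1. $\sigma$ is smooth and not affine, and each of its derivatives grows at most polynomially;
2. $\|C_\ell\|,\|\theta\|,|\theta_0|\le d^K$ for some constant $K$;
3. $h^\ell_i\prec1$ uniformly in $\ell$ and $i$.

**Remark 2.5.** Condition 1 covers tanh, erf, softplus, GELU and nonlinear polynomials. Condition 3 holds if the biases and the variances $(x^{\ell-1})^\top C_\ell x^{\ell-1}$ are $\prec1$. It allows bounded, spiked, low-rank and power-law covariances. It also allows very large covariances that amplify weak directions of the previous layer. Neurons must be fresh samples given the target, so the row-by-row coupling of [5, Assumption 4.1], which permits $W_\ell=V_\ell$, is excluded.

### Notation

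We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for Frobenius norms, and $\|\cdot\|_q$ for $L^q$ norms over all randomness. For deterministic $a$, $Y\prec a$ means $\|Y\|_q\le C_{q,\epsilon}d^\epsilon a$ for all $q\ge1$ and $\epsilon>0$. The orthogonal projection onto $U$ is $P_U$. The $n$-th Hermite tensor is $\mathrm{He}_n$, so that $\mathbb E[g\,\mathrm{He}_n]=\mathbb E\nabla^ng$.

Let $\mathcal P$ be the space of symmetric 3-tensors on $\mathbb R^d$. For a vector $c$ and a symmetric matrix $X$, let $c\cdot X\in\mathcal P$ be the symmetrization of $c\otimes X$. For $T\in\mathcal P$ define the vector $T[X]$ by $\langle T,c\cdot X\rangle=c^\top T[X]$. Let $\|T\|_\flat$ be the operator norm of $T$ as a $d\times d^2$ matrix, so that $\|T\|_F\le\sqrt d\,\|T\|_\flat$. Throughout, $d$ is sufficiently large.

## 3 Test error below quadratic width

**Theorem 3.1.** For every $L$ and $\kappa\in[0,2)$ there is $\gamma>0$ with the following property. Under Assumptions 2.1 and 2.4, every Gaussian rainbow network of depth $L$ and widths at most $d^\kappa$ satisfies
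$$\mathcal E_{\rm gen}(F)\ge\mathcal E_2-O(d^{-\gamma}).\tag{1}$$
If the network is task-blind, or if $\kappa<1$, then
$$\mathcal E_{\rm gen}(F)\ge\mathcal E_1-O(d^{-\gamma}).\tag{2}$$

**Remark 3.2 (Relation to previous results).** The theorem holds for every readout, and hence for every sample size. Inequality (2) shows that the linear barrier seen at proportional widths [2, 3, 5] persists for unbounded covariances and nearly quadratic widths. Inequality (1) cannot be explained by counting parameters. The target may have only $O(d^2)$ parameters, whereas a single hidden covariance has about $d^{2\kappa}$, all chosen after seeing the target.

### 3.1 Proof of Theorem 3.1

The full proof is in Appendices A and B. It has three steps.

**Reduction to third derivatives.** Gaussian integration by parts gives $\mathbb E Ff_{>2}=\mathbb E\langle\nabla^3F(x),T(x)\rangle$ for a tensor field $T$ determined by the target. We show that $\|T(x)\|_\flat\prec d^{-1/2}$, and that $\|F\|_2$ controls $\nabla^3F$.

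**The third derivative of a network.** Put $g_{\ell i}=\nabla h_i^\ell(x)$. By the chain rule, $\nabla^3F(x)$ has the form
$$P=\sum_{\ell,i}c_{\ell i}\cdot g_{\ell i}g_{\ell i}^\top .\tag{3}$$
The vectors $c_{\ell i}$ depend on the whole network, and we treat them as adversarial. The vectors $g_{\ell i}$ of one layer are i.i.d. Gaussian given $x$ and the earlier layers.

**Rigidity.** The main step shows that tensors of the form (3) are almost orthogonal to $T$.

**Proposition 3.3.** Fix $L,K$ and $\kappa\in[0,2)$, and put $\beta=(2-\kappa)11^{-L}/9$. For $\ell\le L$ and $i\le p_\ell\le d^\kappa$, let the $g_{\ell i}$ be $\mathcal F_\ell$-measurable and, given $\mathcal F_{\ell-1}$, i.i.d. $\mathcal N(0,S_\ell)$. Here $(\mathcal F_\ell)$ is any filtration. Let $T\in\mathcal P$ be $\mathcal F_0$-measurable. The following holds outside an event of probability $O(d^{-\beta})$. If $\max_\ell\|S_\ell\|\le d^K$, then every $P$ of the form (3) with $\|c_{\ell i}\|\le d^K$ satisfies
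$$|\langle T,P\rangle|\lesssim d^{1/2-\beta}\,\|T\|_\flat\,(1+\|P\|_F).$$

The difficulty is cancellation. The terms of (3) can be polynomially larger than their sum. A later covariance could be tuned to cancel most of an earlier layer and expose a useful remainder. We rule this out by removing the layers from last to first. A later layer affects the earlier ones only through a subspace of dimension $o(d)$, and our estimate for one layer is strong enough for a union bound over that subspace.

Several classical ideas enter. Derivatives are a standard source of circuit lower bounds [11]. For generic points, the dimension of the space (3) is given by the Alexander–Hirschowitz theorem [12], and the conditioning of the associated Terracini matrix is studied in [13]. We separate large coefficients from spread ones in the spirit of [14].

## 4 Optimal rainbow networks

**Theorem 4.1.** Let Assumption 2.1 hold and let $\sigma$ satisfy Assumption 2.4(1). There are Gaussian rainbow networks satisfying Assumption 2.4 with the following errors.

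(a) One neuron attains $\mathcal E_1+o(1)$. So does one task-blind layer of width $2d$.

(b) For every $\kappa>1$, two layers of width at most $d^\kappa$ attain $\mathcal E_2+o(1)$.

(c) Let the target be deep structured. For every $\eta>0$ there are a task-blind network of width $O(d^2)$, with depth independent of $d$, and an affine map $\Lambda$ such that
$$k^{-1}\,\mathbb E\|\Lambda(x^L)-\varphi_*(x)\|^2\le\eta+o(1).$$
This network attains test error at most $\eta+o(1)$. The constant in the width does not depend on $\eta$.

Theorems 3.1 and 4.1 together give the optimal error.

**Corollary 4.2.** Let the target be deep structured, and suppose $\mathcal E_j\to e_j$ for $j=1,2$. Over all networks satisfying Assumption 2.4 with widths at most $d^\kappa$,
$$\inf\ \limsup_{d\to\infty}\mathcal E_{\rm gen}=\begin{cases}e_1,&0<\kappa<1,\\ e_2,&1<\kappa<2,\\ 0,&\kappa>2.\end{cases}$$
Over task-blind networks the infimum is $e_1$ for $1<\kappa<2$ and $0$ for $\kappa>2$.

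### 4.1 Proof of Theorem 4.1

The details are in Appendix C. As in [15], we operate $\sigma$ near one point, so that a neuron computes a linear form and its square. With $p\gg d$ neurons, the average of the squares recovers one quadratic form, given by the covariance. This is the mechanism of [9], and it yields (b). With $p\gtrsim d^2$ neurons, the squares span all quadratic forms, so a layer can apply any quadratic map. Part (c) follows by approximating the target with a bounded number of such maps.

### 4.2 Discussion of Corollary 4.2

Consider $\varphi_*(x)=\psi(Vx)$, where $V$ has unit rows. For $\psi=\mathrm{ReLU}$ the three levels are $\frac14-\frac1{2\pi}$, $\frac14-\frac3{4\pi}$ and $0$. For $\psi=\tanh$, the target activation used in [5], the first two levels coincide:
$$e_1=e_2=\mathbb E\tanh^2(N)-(\mathbb E\tanh'(N))^2>0,\qquad N\sim\mathcal N(0,1).$$
On this target, no choice of covariances improves on the best linear predictor until the width reaches $d^{2-o(1)}$.

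The obstruction comes from Gaussianity. Take $\sigma=\tanh$ and sample neurons uniformly from the rows of $V$. This is a non-Gaussian rainbow network, and at width $2k\log k$ it contains every target neuron with high probability. Restricting to Gaussian laws therefore costs a factor $d^{1-o(1)}$ in width, even if any fixed number of layers may be added.

## 5 Concluding remarks

**Resampling trained networks —** Suppose a trained network beats quadratic polynomials on one of our targets by a constant margin. By (1), every regular Gaussian resampling of width $d^{2-\epsilon}$ loses that margin. This holds however the covariances are estimated and aligned.

**Limitations —** The depth is fixed, and $\gamma$ decays exponentially with it. The learner's activation must be smooth, although the target's need not be. We do not determine the optimal error as a function of the constant $c$ at widths $cd$ and $cd^2$. The constructions use small signals and polynomially large weights, and we do not claim that gradient descent finds them.

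## References

[1] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[2] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.

[3] D. Bosch, A. Panahi, B. Hassibi. Precise asymptotic analysis of deep random feature models. COLT, 2023.

[4] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. JMLR 25, 2024.

[5] D. Schröder, D. Dmitriev, H. Cui, B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.

[6] H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. M. Lu, L. Zdeborová, B. Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. ICML, 2024.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 2021.

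[8] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Limitations of lazy training of two-layers neural networks. NeurIPS, 2019.

[10] J. Zavatone-Veth, C. Pehlevan. Learning curves for deep structured Gaussian feature models. NeurIPS, 2023.

[11] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. Comput. Complexity 6, 1997.

[12] J. Alexander, A. Hirschowitz. Polynomial interpolation in several variables. J. Algebraic Geom. 4, 1995.

[13] N. Vannieuwenhoven. A condition number for the tensor rank decomposition. arXiv:1604.00052, 2016.

[14] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218, 2008.

[15] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

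[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[19] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[20] J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.

[21] D. Lubinsky. A survey of weighted polynomial approximation with exponential weights. Surv. Approx. Theory 3, 2007.

## A Cubic forms generated by adaptive Gaussian vectors

### A.1 Technical background

We use the Gaussian Poincaré inequality, and Gaussian isoperimetry and Chevet's inequality [16]. We also use hypercontractivity: all $L^q$ norms of a Hilbert-valued Gaussian polynomial of bounded degree are comparable. For independent positive semidefinite $n\times n$ matrices $Y_i$, [17] gives
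$$\mathbb E\Big\|\sum Y_i\Big\|\lesssim\Big\|\sum\mathbb EY_i\Big\|+\log(2n)\,\mathbb E\max_i\|Y_i\|.\tag{4}$$

For a subspace $U\subset\mathbb R^d$, let $(U)\subset\mathcal P$ be the span of all $u\cdot X$ with $u\in U$. Its dimension is at most $d^2\dim U$, and the projection onto its orthogonal complement is $P_{U^\perp}^{\otimes3}$. Hence
$$\|P_{(U)}T\|_F^2\le3\|(P_U\otimes I\otimes I)T\|_F^2\le3\dim U\,\|T\|_\flat^2.\tag{5}$$

Fix $\alpha\in(0,1)$, let $p\le d^{2-\alpha}$, and put
$$r=\lceil d^{1-\alpha/10}\rceil,\qquad s=\lceil d^{1-\alpha/5}\rceil,\qquad\tau=d^{-\alpha/4}.$$

### A.2 One layer with a flat covariance

Let $z,z_1,\dots,z_p$ be i.i.d. $\mathcal N(0,\Sigma)$, with $\operatorname{Tr}\Sigma=1$ and $\|\Sigma\|\le2/r$. Put $X=zz^\top-\Sigma$, and define $X_i$ likewise. Wick's formula gives, for symmetric $B$ and $T\in\mathcal P$,
$$\mathbb E\langle B,X\rangle^2\le\frac{8\|B\|_F^2}{r^2},\qquad\mathbb E\|T[X]\|^2\le\frac{8\|T\|_F^2}{r^2},\qquad\mathbb EX^2=\Sigma+\Sigma^2\preceq\frac4rI.\tag{6}$$
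For $\Gamma\in\mathbb R^{p\times d}$ with rows $c_i$, define $\mathcal A\Gamma=\sum_ic_i\cdot X_i$.

**Lemma A.1.** Let $R$ be a deterministic linear map on $\mathcal P$ with $\|R\|\le1$. Let $V\subset\mathbb R^d$ be a subspace with $\mathbb E\|R(c\cdot X)\|^2\le2\tau$ for all unit $c\perp V$. Then the restriction of $R\mathcal A$ to matrices with rows in $V^\perp$ has expected squared operator norm $O(d^{-\alpha/15})$.

*Proof.* We may assume that $R$ maps into a space of dimension at most $d^3$. Let $M$ be the map $c\mapsto R(c\cdot X)$ on $V^\perp$, and define $M_i$ likewise. The squared norm in question is $\|\sum M_iM_i^\top\|$. We have $\|\mathbb EMM^\top\|\le8/r^2$ by (6), and $\|\mathbb EM^\top M\|\le2\tau$ by assumption.

Let $e,e'$ run over an orthonormal basis of $V^\perp$, and put $Q_e=R^\top Me\in\mathcal P$. The derivative in $z$ along a vector $u$ satisfies $\langle Me,\partial_uM\,e'\rangle=2Q_e(e',u,z)$. Summing over an orthonormal basis of vectors $u$,
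$$\sum_u\|M^\top\partial_uM\|_F^2\le4\|z\|^2\|M\|_F^2 .$$
The Poincaré inequality and hypercontractivity give
$$\mathbb E\|M^\top M-\mathbb EM^\top M\|_F^2\lesssim r^{-1}\mathbb E\|M\|_F^2\lesssim\tau d/r\le d^{-3\alpha/20}.$$
By hypercontractivity again, $\|M\|^2\prec d^{-3\alpha/40}$. Since $p/r^2\le d^{-4\alpha/5}$, inequality (4) completes the proof. ∎

**Lemma A.2.** With probability $1-O(d^{-\alpha/30})$, we have $\frac12\|\Gamma\|_F\le\|\mathcal A\Gamma\|_F\le2\|\Gamma\|_F$ for all $\Gamma$.

*Proof.* We have $\|c\cdot X\|_F^2=\frac13\|c\|^2\|X\|_F^2+\frac23\|Xc\|^2$ and $\|X\|_F-1\prec r^{-1/2}$. So, with the required probability, the diagonal blocks of $\mathcal A^\top\mathcal A$ have spectrum in $[\frac13-o(1),1+o(1)]$.

The off-diagonal part is $\mathcal O=4\,\mathbb E_I\mathcal A_I^\top\mathcal A_{I^c}$. Here $I$ is a uniform random subset of $[p]$, and $\mathcal A_I$ uses only the rows in $I$. Fix $I$ and condition on $(z_j)_{j\in I}$. Since $(c\cdot X)[X_j]=\frac13(\langle X,X_j\rangle c+2XX_jc)$, (6) gives
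$$\sup_{\|c\|=1}\mathbb E_X\|\mathcal A_I^\top(c\cdot X)\|_F^2\lesssim\frac1{r^2}\sum_{j\in I}\|X_j\|_F^2+\frac1r\Big\|\sum_{j\in I}X_j^2\Big\|\prec\frac p{r^2}+\frac1r .$$
The last step uses $X_j^2\preceq2\|z_j\|^2z_jz_j^\top+2\Sigma^2$ and $\|\sum z_jz_j^\top\|\prec1+p/r$.

Thus Lemma A.1 applies to the rows in $I^c$, with $V=0$ and $R=\mathcal A_I^\top/\max(1,\|\mathcal A_I\|)$, outside an event of superpolynomially small probability. That event is negligible because $\|\mathcal A\|^2\prec p$. Therefore
$$\mathbb E\|\mathcal O\|\lesssim d^{-\alpha/30}(1+\mathbb E\|\mathcal A\|)\lesssim d^{-\alpha/30}(1+\mathbb E\|\mathcal O\|).$$
So $\mathbb E\|\mathcal O\|\lesssim d^{-\alpha/30}$, and $\|\mathcal O\|\le1/20$ with the required probability. ∎

The next lemma says that $\mathcal A\Gamma$ can cancel against a given subspace only through a low-rank part of $\Gamma$.

**Lemma A.3 (Rigidity).** Fix $K$. Let $\mathfrak W$ be a deterministic family of at most $\exp(d^{2-\alpha/2})$ subspaces of $\mathcal P$, each of dimension $O(d^{3-\alpha})$. With probability $1-O(d^{-\alpha/30})$, for every $\mathcal W\in\mathfrak W$ and every $\Gamma$ with $\|\Gamma\|_F\le d^K$, there is $\Gamma'$ with
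$$\operatorname{rank}(\Gamma-\Gamma')\le r,\qquad\|\Gamma'\|_F\le1+8\operatorname{dist}(\mathcal A\Gamma,\mathcal W).$$

*Proof.* Choose $n=O(\log d)$ with $(63/64)^nd^{2K}\le1$.

*Step 1: exceptional directions.* Fix $\mathcal W$ and a deterministic chain $\emptyset=I_0\subset\dots\subset I_n\subset[p]$ with increments of size at most $s$. Starting from $V_0=0$, define
$$\mathcal W_j=\mathcal W+(V_j)+\operatorname{span}\{c\cdot X_i:\ c\in\mathbb R^d,\ i\in I_j\},\qquad\mathcal W_j'=\mathcal W_j\ominus(V_j).$$
Consider the quadratic form $c\mapsto\mathbb E_X\|P_{\mathcal W_j'}(c\cdot X)\|_F^2$. Let $V_{j+1}$ be spanned by $V_j$ and the eigenvectors of this form with eigenvalue above $\tau$. Both $\mathcal W_j$ and $V_{j+1}$ depend only on $\mathcal W$, on $I_0,\dots,I_j$ and on $(z_i)_{i\in I_j}$.

We have $\dim\mathcal W_j'\le\dim\mathcal W+dp\lesssim d^{3-\alpha}$. By (6), the form has trace at most $8\dim\mathcal W_j'/r^2\lesssim d^{1-4\alpha/5}$. Each step therefore adds $O(d^{1-11\alpha/20})$ dimensions, and $\dim V_j\le d^{1-\alpha/2}$ for $j\le n$.

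For a unit vector $c\perp V_{j+1}$ we have $P_{(V_j)}(c\cdot X)=c\cdot(X-P_{V_j^\perp}XP_{V_j^\perp})$. Its expected squared norm is at most $2\mathbb E\|P_{V_j}X\|_F^2\le8\dim V_j/r\le\tau$. So $R=P_{\mathcal W_j}$ and $V=V_{j+1}$ satisfy the hypothesis of Lemma A.1.

*Step 2: spread coefficients.* Let $\mathcal B_j$ be the set of $B\in\mathbb R^{p\times d}$ with $\|B\|_F\le1$ whose rows $b_i$ vanish for $i\in I_j$, are orthogonal to $V_{j+1}$, and have norm at most $s^{-1/2}$. Put
$$Y_j=\sup_{B\in\mathcal B_j}\|P_{\mathcal W_j}\mathcal AB\|_F.$$

Let $\mathcal G$ be the event that $\|\sum_{i\in I}z_iz_i^\top\|\le4$ for all $|I|\le s$. The norm of the matrix $(z_i)_{i\in I}$ has mean at most $1+\sqrt{2s/r}$. It is $\sqrt{2/r}$-Lipschitz in the underlying standard Gaussians. Hence $\mathbb P(\mathcal G^c)\le(p+1)^se^{-cr}\le e^{-c'r}$. Let $\mathcal G_j\supset\mathcal G$ be the same event for the sets $I$ disjoint from $I_j$.

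Condition on $(z_i)_{i\in I_j}$. By Step 1, the event $\mathcal G_j\cap\{Y_j\le1/16\}$ has probability at least $1/2$. For $B\in\mathcal B_j$, the vector $(s\|b_i\|^2)_i$ is a convex combination of indicators of sets of size at most $s$ disjoint from $I_j$. So on $\mathcal G_j$, for all vectors $y_i$,
$$\Big\|\sum_ib_i\otimes z_i\otimes y_i\Big\|_F^2\le\Big\|\sum_i\|b_i\|^2z_iz_i^\top\Big\|\sum_i\|y_i\|^2\le\frac4s\sum_i\|y_i\|^2 .$$
Now $b\cdot(zz^\top-z'z'^\top)$ is the symmetrization of $b\otimes(z+z')\otimes(z-z')$. Hence the restriction of $Y_j$ to $\mathcal G_j$ is $4\sqrt{2/(rs)}$-Lipschitz in the standard Gaussians. Gaussian isoperimetry gives
$$\mathbb P(\mathcal G\cap\{Y_j>1/8\})\le e^{-crs}.$$
There are at most $(p+1)^{sn}$ chains, and $rs\ge d^{2-3\alpha/10}$. By a union bound, with probability $1-e^{-cr}$ we have $Y_j\le1/8$ for all $\mathcal W$, all chains and all $j<n$. We work on this event and on that of Lemma A.2.

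*Step 3: iteration.* Given $\Gamma$ and $\mathcal W$, build a chain as follows. Let $\Gamma_j$ be obtained from $\Gamma$ by setting the rows in $I_j$ to zero and projecting the others onto $V_j^\perp$. Let $I_{j+1}$ consist of $I_j$ and the indices of the $\min(s,p)$ largest rows of $\Gamma_j$. Then:

- $\mathcal A(\Gamma-\Gamma_j)\in\mathcal W_j$;
- $\Gamma_{j+1}\in\|\Gamma_j\|_F\,\mathcal B_j$;
- $\|\Gamma_j\|_F^2=\|\Gamma_{j+1}\|_F^2+\|\Gamma_j-\Gamma_{j+1}\|_F^2$;
- $\operatorname{rank}(\Gamma-\Gamma_j)\le ns+d^{1-\alpha/2}\le r$.

Suppose that $\|\Gamma_j-\Gamma_{j+1}\|_F\le\|\Gamma_j\|_F/8$ for some $j<n$. Then
$$\begin{aligned}\operatorname{dist}(\mathcal A\Gamma,\mathcal W)&\ge\operatorname{dist}(\mathcal A\Gamma_j,\mathcal W_j)\\&\ge\|\mathcal A\Gamma_j\|_F-\|P_{\mathcal W_j}\mathcal A\Gamma_{j+1}\|_F-\|\mathcal A(\Gamma_j-\Gamma_{j+1})\|_F\\&\ge\left(\tfrac12-\tfrac18-\tfrac14\right)\|\Gamma_j\|_F,\end{aligned}$$
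and we take $\Gamma'=\Gamma_j$. Otherwise $\|\Gamma_j\|_F^2$ shrinks by a factor $63/64$ at every step, and we take $\Gamma'=\Gamma_n$. ∎

### A.3 One layer with an arbitrary covariance

**Lemma A.4.** Fix $K\ge1$. Let $g_1,\dots,g_p$ be i.i.d. $\mathcal N(0,S)$ with $\|S\|\le d^K$. Let $T\in\mathcal P$ and a subspace $\mathcal V\subset\mathcal P$ of dimension at most $d^{3-\alpha}$ be deterministic. The following holds with probability $1-O(d^{-\alpha/30})$.

Take any $U$ with $\dim U\le d^{1-\alpha}$, any $Q\in\mathcal V$ with $\|Q\|_F\le d^K$, and any $P=\sum c_i\cdot g_ig_i^\top$ with $\|c_i\|\le d^K$. Put $\Delta=1+\operatorname{dist}(Q+P,(U))$. Then there are $U'\supset U$ with $\dim U'\le d^{1-\alpha/11}$ and $\tilde P\in\mathcal P$ such that
$$P-\tilde P\in(U'),\qquad\|\tilde P\|_F\le18\Delta,\qquad|\langle T,\tilde P\rangle|\le9d^{-\alpha/4}\|T\|_F\,\Delta .$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $S$, and let $n=\lceil(2K+6)\log_2d\rceil$.

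Suppose first that $\lambda_{(j+1)r+1}\le\lambda_{jr+1}/2$ for all $j<n$. Then $\lambda_{nr+1}\le d^{-K-6}$. Let $H$ be spanned by the top $nr$ eigenvectors, and take $U'=U+H$ and $\tilde P=P_{H^\perp}^{\otimes3}P$. By Markov's inequality, with probability at least $1-d^{-2}$,
$$\|\tilde P\|_F\le d^K\sum_i\|P_{H^\perp}g_i\|^2\le d^{-1}.$$
This proves the claim in the first case.

Otherwise $\lambda_{(j+1)r+1}>\lambda_{jr+1}/2$ for some $j<n$. Let $H$ be spanned by the top $jr$ eigenvectors. Put $\Pi=P_{H^\perp}$ and $t=\operatorname{Tr}\Pi S\ge r\lambda_{jr+1}/2$. The vectors $z_i=\Pi g_i/\sqrt t$ satisfy the assumptions of Section A.2, and we work on the event of Lemma A.2. Let $\Gamma$ have rows $t\Pi c_i$, and let $\bar c$ be their sum. Then $\|\Gamma\|_F\le d^{2K+2}$ and
$$\Pi^{\otimes3}P=\mathcal A\Gamma+\bar c\cdot\Sigma .$$
So the tensor $G=\Pi^{\otimes3}Q+\mathcal A\Gamma$ is within $\Delta-1$ of $(U_1)$, where $U_1=\Pi U+\mathbb R\bar c$. Also $\|G\|_F\le d^{2K+3}$.

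Fix a $d^{-2K-4}$-net of the subspaces of dimension at most $d^{1-\alpha}+1$, for the operator norm of their projections. It can be chosen of size $\exp(O(d^{2-\alpha}\log d))$. The distance from $G$ to $(U_1)$ is $3\|G\|_F$-Lipschitz in $P_{U_1}$. Hence some $\hat U$ in the net satisfies
$$\operatorname{dist}\big(\mathcal A\Gamma,\ \Pi^{\otimes3}\mathcal V+(\hat U)\big)\le\Delta .$$
Apply Lemma A.3 to the family of all spaces $\Pi^{\otimes3}\mathcal V+(\hat U)$. It gives $\Gamma'$ with $\|\Gamma'\|_F\le9\Delta$. Set
$$\tilde P=\mathcal A\Gamma',\qquad U'=U+H+\mathbb R\bar c+\operatorname{rowspace}(\Gamma-\Gamma').$$
Then $P-\tilde P\in(U')$, $\dim U'\lesssim r\log d$ and $\|\tilde P\|_F\le18\Delta$. Finally,
$$|\langle T,\tilde P\rangle|^2\le\|\Gamma'\|_F^2\sum_i\|T[X_i]\|^2.$$
By (6) and Markov's inequality, the sum is at most $d^{-\alpha/2}\|T\|_F^2$ with probability $1-O(d^{-3\alpha/10})$. ∎

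### A.4 Proof of Proposition 3.3

Put $\alpha_\ell=11^{\ell-L}(2-\kappa)/3$, so that $\beta=\alpha_0/3$. Apply Lemma A.4 to layer $\ell$, conditionally on $\mathcal F_{\ell-1}$, with $\alpha=\alpha_\ell$. Take for $\mathcal V$ the span of all $c\cdot g_{\ell'i}g_{\ell'i}^\top$ with $\ell'<\ell$. It is $\mathcal F_{\ell-1}$-measurable and has dimension at most $Ld^{\kappa+1}\le d^{3-\alpha_\ell}$. Outside a negligible event all $\|g_{\ell i}\|$ are polynomially bounded. So, after increasing $K$, the lemma covers all partial sums of (3). The total failure probability is $O(d^{-\alpha_1/30})=O(d^{-\beta})$.

Write $P=P_1+\dots+P_L$ by layers. Start from $U_L=0$, and put
$$\Delta_\ell=1+\operatorname{dist}(P_1+\dots+P_\ell,(U_\ell)).$$
For $\ell=L,\dots,1$, the lemma gives $\tilde P_\ell$ and $U_{\ell-1}\supset U_\ell$, with $\dim U_{\ell-1}\le d^{1-\alpha_{\ell-1}}$ and $P_\ell-\tilde P_\ell\in(U_{\ell-1})$. The space $U_\ell$ depends on the later layers, which is allowed because the lemma is uniform in $U$.

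We get $\Delta_{\ell-1}\le\Delta_\ell+\|\tilde P_\ell\|_F\le19\Delta_\ell$, so $\Delta_\ell\lesssim1+\|P\|_F$ for all $\ell$. The tensor $P-\sum\tilde P_\ell$ lies in $(U_0)$ and has norm $O(1+\|P\|_F)$. By (5),
$$|\langle T,P\rangle|\lesssim\big(d^{-\alpha_1/4}\|T\|_F+d^{(1-\alpha_0)/2}\|T\|_\flat\big)(1+\|P\|_F).$$
Since $\|T\|_F\le\sqrt d\,\|T\|_\flat$, the proposition follows. ∎

## B From cubic forms to the test error

### B.1 The target

Write the degree-two component of the $j$-th coordinate of $\varphi_*$ as $\langle A_j,\mathrm{He}_2\rangle$, with $A_j$ symmetric. Then $f_2=\langle A,\mathrm{He}_2\rangle$ with $A=k^{-1/2}\sum_j\theta_{*j}A_j$.

**Lemma B.1.** We have $\|A\|\prec d^{-1/2}$ and, for unit vectors $u$ and $w$,
$$\sum_j\|A_ju\|^2+\Big\|\sum_jw_jA_j\Big\|_F^2\lesssim1.\tag{7}$$
Moreover, there is a field $T(x)\in\mathcal P$, depending only on $x$ and $\theta_*$, with $\|T(x)\|_\flat\prec d^{-1/2}$ and
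$$\mathbb E_xFf_{>2}=\mathbb E_x\langle\nabla^3F,T\rangle$$
for every smooth $F$ with polynomially growing derivatives.

*Proof.* For $n_1\times n_2$ matrices $M_j$, [18] gives
$$\mathbb P\Big(\Big\|\sum\theta_{*j}M_j\Big\|\ge t\Big)\le(n_1+n_2)e^{-t^2/2v},\qquad v=\max\Big(\Big\|\sum M_jM_j^\top\Big\|,\Big\|\sum M_j^\top M_j\Big\|\Big).\tag{8}$$
Bessel's inequality bounds the two terms in (7) by $\mathbb E\|\partial_u\varphi_*\|^2$ and $\operatorname{Var}(w^\top\varphi_*)$. Both are $O(1)$. The bound on $A$ then follows from (8).

Define $T=\sum_{n\ge3}\nabla^3f_n/(n(n-1)(n-2))$. The stated identity follows by comparing Hermite expansions. Next,
$$\frac1{n(n-1)(n-2)}=\frac12\int_0^1(1-\rho)^2\rho^{n-3}\,d\rho .$$
Let $\xi$ be standard Gaussian. Differentiating Mehler's formula $\sum_n\rho^nf_n(x)=\mathbb E_\xi f_*(\rho x+\sqrt{1-\rho^2}\,\xi)$ three times gives
$$T(x)=\frac1{\sqrt k}\sum_j\theta_{*j}T_j,\qquad T_j=\mathbb E_\xi[\chi_j(\xi)\mathrm{He}_3(\xi)],$$
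where
$$\chi(\xi)=\frac12\int_0^1\frac{1-\rho}{1+\rho}\,\frac{\varphi_*(\rho x+\sqrt{1-\rho^2}\,\xi)}{\sqrt{1-\rho^2}}\,d\rho .$$
The map $\chi$ is $O(1)$-Lipschitz uniformly in $x$, and we may centre it. Let $J$ be its Jacobian. By (8), it remains to bound two variances by $O(1)$.

For unit $u$, Bessel's inequality gives $\sum_j\|T_j(u,\cdot,\cdot)\|_F^2\le2\mathbb E\|Ju\|^2\lesssim1$.

For symmetric $B$ with $\|B\|_F=1$, put $q=\langle B,\mathrm{He}_2(\xi)\rangle$. Then $\sum_j\|T_j[B]\|^2=\|\mathbb EJq\|_F^2$. For $M\in\mathbb R^{k\times d}$ with $\|M\|_F=1$, integration by parts gives
$$\mathbb E\langle M,J\rangle q=\mathbb E[(\chi^\top M\xi)\,q]-2\langle MB,\mathbb EJ\rangle .$$
The last term is $O(1)$, since $MB$ has nuclear norm at most $1$. The Poincaré inequality gives $\|\operatorname{Cov}\chi\|\lesssim1$ and
$$\operatorname{Var}(\chi^\top M\xi)\le\mathbb E\|J^\top M\xi+M^\top\chi\|^2\lesssim1.$$
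As $q$ is centred with variance $2$, the first term is $O(1)$ too. ∎

### B.2 The network

In this section Assumption 2.4 holds and the widths are at most $d^2$.

**Lemma B.2.** For every $\epsilon>0$, $(\mathbb E\|\nabla^3F\|_F^2)^{1/2}\lesssim d^\epsilon(1+\|F\|_2)$.

*Proof.* Let $x'$ be an independent copy of $x$. Let $\mathsf D$ be the derivative at $t=0$ along the rotation
$$(x,x')\mapsto(x\cos t+x'\sin t,\ x'\cos t-x\sin t).$$
Rotations preserve the joint law of $x$, $x'$ and the weights. So Taylor's formula gives $\|\mathsf DG\|_q\le\frac2t\|G\|_q+\frac t2\|\mathsf D^2G\|_q$ for all $t>0$. Optimizing in $t$ and iterating yields the Landau–Kolmogorov inequality
$$\|\mathsf D^jG\|_q\le C_n\|G\|_q^{1-j/n}\|\mathsf D^nG\|_q^{j/n}.\tag{9}$$

We claim that $\mathsf D^jx^\ell_i\prec1$ for every $j\ge0$. This is clear for $\ell=0$. If it holds for $\ell-1$, then $\mathsf D^nh_i^\ell\prec d^{K+2}$ for every $n\ge1$. The exponent does not depend on $n$. Since $h_i^\ell\prec1$, taking $n$ large in (9) gives $\mathsf D^jh_i^\ell\prec1$. The chain rule then proves the claim for $\ell$.

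In particular $\mathsf D^nF\prec d^{K+2}$ for all $n\ge1$, and (9) gives $\|\mathsf D^3F\|_2\lesssim d^\epsilon(1+\|F\|_2)$. Finally,
$$\mathsf D^3F=\nabla^3F(x',x',x')-3\nabla^2F(x,x')-\nabla F^\top x'.$$
Its component of Hermite degree three in $x'$ has squared norm $6\,\mathbb E\|\nabla^3F\|_F^2$. ∎

**Lemma B.3.** There is $K_1$ such that, with probability $1-O(d^{-1})$, the tensor $\nabla^3F(x)$ has the form (3) with $\|c_{\ell i}\|\le d^{K_1}$. On the same event, the Jacobians $J_\ell$ of the maps $x^\ell$ have norm at most $d^{K_1}$.

*Proof.* For a pre-activation $h$ with gradient $g$,
$$\nabla^2\sigma(h)=\sigma''gg^\top+\sigma'\nabla^2h,\qquad\nabla^3\sigma(h)=\sigma'''\,g\cdot gg^\top+3\sigma''\,g\cdot\nabla^2h+\sigma'\nabla^3h .$$
By induction on the layer, the Hessian of every neuron is a linear combination of the matrices $g_{\ell i}g_{\ell i}^\top$, and its third derivative has the form (3). With the stated probability, $\|W_\ell\|\le d^{K+2}$ and $|h_i^\ell|\le d$ for all $\ell,i$. On this event all coefficients in the recursion are polynomially bounded. ∎

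### B.3 Proof of Theorem 3.1

We have $\mathcal E_j\le\|f_*\|_2^2\lesssim1$. If $\|F\|_2>2\|f_*\|_2$, there is nothing to prove, so assume $\|F\|_2\lesssim1$. Since
$$\mathcal E_{\rm gen}(F)=\mathcal E_j+\mathbb E(f_{\le j}-F)^2-2\,\mathbb EFf_{>j},$$
it suffices to bound $\mathbb EFf_{>2}$ for (1), and additionally $\mathbb EFf_2$ for (2).

**Degrees above two.** Add $x$ to each $\mathcal F_\ell$. By independence, this does not change the conditional laws of the weights. The vectors $g_{\ell i}$ are then conditionally i.i.d. Gaussian with covariance $S_\ell=J_{\ell-1}^\top C_\ell J_{\ell-1}$, and $T(x)$ is $\mathcal F_0$-measurable. By Lemma B.3, Proposition 3.3 applies to $P=\nabla^3F(x)$ outside an event $\mathcal Z$ of probability $O(d^{-\beta})$. Lemmas B.1 and B.2 and Hölder's inequality give
$$|\mathbb EFf_{>2}|\lesssim d^{1/2-\beta}\,\mathbb E\big[\|T\|_\flat(1+\|\nabla^3F\|_F)\big]+\mathbb E\big[\|T\|_F\|\nabla^3F\|_F\mathbf 1_{\mathcal Z}\big]\lesssim d^{-\beta/5}.\tag{10}$$

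**Degree two, for $\kappa<1$.** The predictor depends only on $P_Ux$, where $U$ is the row space of $W_1$. Hence
$$|\mathbb E_xFf_2|=|\langle\mathbb E_x\nabla^2F,P_UAP_U\rangle|\le\sqrt{2p_1}\,\|A\|\,(\mathbb E_xF^2)^{1/2}.$$
By Lemma B.1, the expectation of the right side is $O(d^{-(1-\kappa)/3})$.

**Degree two, for task-blind networks.** Put $\phi=(x^L,1)$ and $\omega=(\langle A_j,\mathrm{He}_2(x)\rangle)_{j\le k}$. Define $\Omega=\mathbb E_x\phi\phi^\top+d^{-2K}I$ and $\Phi=\mathbb E_x\phi\,\omega^\top$. Both are independent of $\theta_*$. Cauchy–Schwarz in the inner product given by $\Omega$ yields
$$|\mathbb EFf_2|^2\le(\|F\|_2^2+2)\,\varrho,\qquad\varrho:=k^{-1}\mathbb E\operatorname{Tr}\Phi^\top\Omega^{-1}\Phi .$$
We have $\Phi^\top\Omega^{-1}\Phi\preceq\mathbb E\omega\omega^\top\preceq\operatorname{Cov}\varphi_*$. So $\varrho\lesssim1$ and $\|\Omega^{-1}\Phi\|\lesssim d^K$.

Introduce an extra input $t\sim\mathcal N(0,I_k)$, and set
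$$G(x,t)=k^{-1/2}t^\top\Phi^\top\Omega^{-1}\phi(x),\qquad\tilde f(x,t)=k^{-1/2}t^\top\omega(x).$$
Then $\|G\|_2^2\le\varrho$. The function $\tilde f$ has pure Hermite degree three on $\mathbb R^{d+k}$, so
$$\varrho=\mathbb EG\tilde f=\tfrac16\,\mathbb E\langle\nabla^3G,\nabla^3\tilde f\rangle.$$
By (7), $\|\nabla^3\tilde f\|_\flat\lesssim k^{-1/2}$. The function $G$ is a polynomially bounded linear combination of the $t_j$ and the products $t_jx_i^L$. By the product rule, the proofs of Lemmas B.2 and B.3 apply to it, with the vectors $(g_{\ell i},0)\in\mathbb R^{d+k}$. The estimate (10) in dimension $d+k$ gives $\varrho\lesssim d^{-\beta/5}$. ∎

## C Constructions

### C.1 One layer

Since $\sigma$ is not affine, there is $b$ with $\sigma'(b)\sigma''(b)\ne0$. We build all networks from independent standard Gaussian matrices $Z_\ell$, and $\mathcal F_\ell$ is generated by $\theta_*,Z_1,\dots,Z_\ell$.

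We will restrict to finitely many events of probability $1-o(1)$, including $\|Z_\ell\|\le d^2$ and $\|\theta_*\|\le d$. When one fails, all later weights are set to zero. For task-blind networks, the restriction on $\theta_*$ is applied only to the readout. This costs $o(1)$, because $f_*$ and $\|\varphi_*\|/\sqrt k$ have bounded fourth moments.

Let $v:\mathbb R^d\to\mathbb R^m$, with $m\lesssim d$, be a polynomial map of bounded degree. Assume its coefficients are $\mathcal F_\ell$-measurable and polynomially bounded. Call $v$ *available at depth $\ell$* if, for every $D$, there are a network of depth $\ell$ satisfying Assumption 2.4 and a polynomially bounded $\mathcal F_\ell$-measurable affine map $\Lambda$ with
$$\|\Lambda(x^\ell)-v(x)\|\prec d^{-D}.$$
The input is available at depth $0$. Polynomially bounded affine maps preserve availability.

**Lemma C.1.** Let $v$ be available at depth $\ell$, and let $Z=Z_{\ell+1}\in\mathbb R^{p\times m}$, with $p\lesssim d^2$, have rows $z_i$. Consider functions of the two forms
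$$a^\top Zv,\qquad\text{and}\qquad\sum_ia_i(z_i^\top v)^2\ \text{ with }Z^\top a=0,$$
where $a$ is $\mathcal F_{\ell+1}$-measurable and polynomially bounded. Any list of $O(d)$ such functions is available after one more layer of width $p$.

*Proof.* Put $\hat v=\Lambda(x^\ell)$ and $h_i=b+\delta z_i^\top\hat v$, where $\delta$ is a large negative power of $d$. The weights are conditionally i.i.d. centred Gaussian, and $h_i\prec1$. By Taylor's formula,
$$\frac{\sigma(h_i)-\sigma(b)}{\delta\sigma'(b)}=z_i^\top\hat v+\frac{\delta\sigma''(b)}{2\sigma'(b)}(z_i^\top\hat v)^2+O_\prec(\delta^2d^{K'}),$$
where $K'$ depends only on $v$. Sum against $a$. If $Z^\top a=0$, the first term cancels exactly, and we divide by $\delta\sigma''(b)/(2\sigma'(b))$. In both cases the error is below any prescribed power of $d$, once $\delta$ and $\hat v-v$ are small enough. ∎

### C.2 Proof of Theorem 4.1(a) and (b)

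For (a), take $v=f_{\le1}$ and $p=1$, on the event $|z_1|\ge1/d$. For the task-blind version, take $v=x$ and $p=2d$. The smallest singular value of $Z$ is at least $1$ with probability $1-o(1)$, so $x$ remains available.

For (b), we may assume $\kappa<2$. Let $p=\lfloor d^\kappa\rfloor$ and $m\in\{d,d+1\}$. Let $P_Z$ be the projection onto the column space of $Z$, and put
$$a=(I-P_Z)\mathbf 1/p,\qquad B=\sum_ia_iz_iz_i^\top.$$
Then $Z^\top a=0$. By rotation invariance $\|P_Z\mathbf 1\|\prec\sqrt d$, so
$$\|B-I\|_F\le\|Z^\top Z/p-I\|_F+\|Z\|\max_i\|z_i\|\,\frac{\|P_Z\mathbf 1\|}p\prec\frac d{\sqrt p}.\tag{11}$$

Put $\rho=2\|A\|+d^{-1/2}$ and $S=\rho I+A$. By Lemma B.1, $\rho\prec d^{-1/2}$. Apply Lemma C.1 to $v=S^{1/2}x$. This makes $x$ and $q_1=x^\top S^{1/2}BS^{1/2}x$ available at depth $1$. Apply it again to $v=(\sqrt\rho\,x,\ d^{-10}q_1)$. This makes $x$, $q_1$ and
$$q_2=\rho\,x^\top B'x+O_\prec(d^{-1})$$
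available at depth $2$, where $B'$ is a $d\times d$ matrix satisfying (11).

Thus $q_1-q_2=x^\top(A+M)x+O_\prec(d^{-1})$ with $\|M\|_F\prec\sqrt{d/p}$. Adding an affine function of $x$ gives $f_{\le2}+\langle M,\mathrm{He}_2\rangle+O_\prec(d^{-1})$. Its error is $\mathcal E_2+o(1)$. ∎

### C.3 Proof of Theorem 4.1(c)

**Quadratic maps.** We use the small-ball argument of [19]. Let $z$ be standard Gaussian in $\mathbb R^m$, and let $B$ be symmetric with $\|u\|^2+\|B\|_F^2=1$. Then $\mathbb E(u^\top z+z^\top Bz)^2\ge1$. Hypercontractivity and the Paley–Zygmund inequality give
$$\mathbb P(|u^\top z+z^\top Bz|\ge1/2)\ge c_0>0.$$
In the variables $(z,zz^\top)$ these events are unions of two half-spaces, so they have VC dimension $O(m^2)$. Take $p=Cm^2$ with $C$ large and $m\asymp d$. By the VC uniform law of large numbers [16], with probability $1-o(1)$ each of these events contains at least $c_0p/2$ of the $z_i$.

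The map $a\mapsto\sum a_i(z_i,z_iz_i^\top)$ is then onto, with a right inverse of norm at most $1$. By Lemma C.1, one layer of width $Cm^2$ can apply any polynomially bounded quadratic map with $O(d)$ outputs to an available $v$.

**Reduction to polynomial activations.** Let $x_*^\ell$ be the layers of the target, padded with zeros to a common width $m\asymp d$. Consider networks
$$\tilde x^0=x_*^0,\qquad\tilde u^\ell=V_\ell(\tilde x^{\ell-1}-\mathbb E\tilde x^{\ell-1}),\qquad\tilde x_i^\ell=\pi_{\ell i}(\tilde u_i^\ell),\tag{12}$$
where the $\pi_{\ell i}$ are polynomials of bounded degree with polynomially bounded coefficients. By Horner's rule, (12) is a composition of boundedly many quadratic maps on $\mathbb R^{2m}$. So $\tilde x^{L_*}$ is available at bounded depth and width $O(d^2)$, without using $\theta_*$. It remains to approximate $\varphi_*$ by $\tilde x^{L_*}$.

**A norm for the approximation error.** Polynomials are not Lipschitz, so an $L^2$ bound does not propagate through (12). We use a norm modelled on real interpolation [20]. For $v:\mathbb R^d\to\mathbb R^m$, put $|v|_q^q=m^{-1}\sum_i\mathbb E|v_i|^q$. An *atom* is a $1$-Lipschitz map $a$ with $|\mathbb Ea_i|\le1$ for all $i$. Its coordinates are uniformly sub-Gaussian, and $|a|_2\le\sqrt2$. For $\vartheta\in(0,1]$ define
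$$[v]_\vartheta=\inf\Big\{\sum_j|\lambda_j|\,|a_j|_2^\vartheta:\ v=\sum_j\lambda_ja_j\text{ in }L^2,\ a_j\text{ atoms}\Big\}.$$
This is subadditive, and $|v|_2\lesssim[v]_\vartheta\lesssim[v]_{\vartheta'}$ for $\vartheta'\le\vartheta$. It has three further properties.

(i) We have $[V(v-\mathbb Ev)]_\vartheta\le\|V\|[v]_\vartheta$, and $[Vv]_\vartheta\le\|V\|[v]_\vartheta$ for diagonal $V$. Indeed, when $\|V\|\le1$ these operations preserve atoms and do not increase $|\cdot|_2$.

(ii) Let $v_i=\Psi_i(a_i,a_i')$, with atoms $a,a'$ and locally Lipschitz $\Psi_i$ satisfying $|\Psi_i(t)|+\|\nabla\Psi_i(t)\|\le Me^{M\|t\|}$. Then $[v]_\vartheta\le C_{M,\vartheta}|v|_2^{\vartheta/2}$.

To see this, write $v=\sum_{j\ge0}v^{(j)}$ with $v_i^{(j)}=\big(1-\big|\,\|(a_i,a_i')\|-j\,\big|\big)_+v_i$. Put $\lambda_j=2Me^{M(j+1)}$. Then $v^{(j)}/\lambda_j$ is an atom, and $|v^{(j)}|_2\le\min(|v|_2,C\lambda_je^{-cj^2})$. Bounding the minimum by the geometric mean and summing over $j$ proves (ii).

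(iii) The entrywise product satisfies $[u\odot v]_\vartheta\le C_\vartheta[u]_{\vartheta/8}[v]_{\vartheta/8}$. By bilinearity it suffices to treat atoms. For atoms, interpolation between $L^2$ and $L^6$ gives $|a\odot a'|_2\le|a|_4|a'|_4\lesssim(|a|_2|a'|_2)^{1/4}$, and (ii) applies.

**Induction on the layers.** We claim that for all $\vartheta$ and $\eta$, some network (12) satisfies $[\tilde x^\ell-x_*^\ell]_\vartheta\le\eta$, with degrees bounded independently of $d$. This is trivial for $\ell=0$.

For the inductive step, put $\mu=V_\ell\mathbb Ex_*^{\ell-1}$ and $u=V_\ell x_*^{\ell-1}-\mu$. Then $u$ is a bounded multiple of an atom. On the unpadded coordinates,
$$x_{*i}^\ell=\psi_\ell(\mu_i)+\zeta_i(u_i),\qquad\zeta_i(t)=\psi_\ell(\mu_i+t)-\psi_\ell(\mu_i).$$
The $\zeta_i$ are uniformly Lipschitz and vanish at $0$. So they lie in a fixed compact set for the norm $\sup_te^{-|t|}|\zeta(t)|$.

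By the solution of Bernstein's approximation problem [21], every bounded continuous function is a limit of polynomials in this norm. Take a finite net of the compact set, mollify its elements, approximate their derivatives by polynomials, and integrate. For every $\delta\in(0,1)$ this gives polynomials $\pi_i$, from a finite set independent of $d$, with
$$|\pi_i-\zeta_i|\le\delta e^{|t|},\qquad|\pi_i'|\le Me^{|t|}.$$
Here $M$ does not depend on $\delta$. By (ii), $[\pi(u)-\zeta(u)]_\vartheta\lesssim\delta^{\vartheta/2}$. Fix $\delta$ so that this is at most $\eta/2$, and set $\pi_{\ell i}=\psi_\ell(\mu_i)+\pi_i$.

The difference $\pi(\tilde u^\ell)-\pi(u)$ is a sum of boundedly many products $u^{\odot i}\odot(\tilde u^\ell-u)^{\odot j}$ with $j\ge1$ and bounded diagonal coefficients. By (i) and (iii), its $[\cdot]_\vartheta$ norm is at most $\eta/2$ once $[\tilde x^{\ell-1}-x_*^{\ell-1}]_{\vartheta'}\le\eta'$, for some $\vartheta',\eta'>0$ independent of $d$. The induction hypothesis supplies this bound, and the claim follows.

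Taking $\ell=L_*$ gives the approximation of $\varphi_*$. The predictor $\theta_*^\top\Lambda(x^L)/\sqrt k$ then has the stated test error, because $\Lambda(x^L)$ is independent of $\theta_*$. ∎
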